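\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Lin}{\mathsf{Lin}}
\newcommand{\Quad}{\mathsf{Quad}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Cache-Aided Computation of Arbitrary Functions:\\
The Asymptotically Optimal Rate for Many Sources with Small Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $N$ sources holds an independent uniform file over $\Fq$ and a cache of normalized size $M$. After the caches are filled, a receiver names a function $f:\Fq^N\to\Fq^m$ and must recover its value at every file coordinate with zero error. We show that, with sufficiently long files, a single placement serves all such functions at a total communication rate approaching $mN(1+M)/(m+NM)$. We then prove a matching converse that covers nonlinear codes. For fixed $q$ and $m$, as $N\to\infty$ and $M\to0$, the optimal rate is $(1+o(1))\,mN/(m+NM)$. If $(q,m)\neq(2,1)$, this holds for every request family that contains the linear maps. In this regime arbitrary requests therefore cost no more than linear ones, to first order, and the tradeoff for cache-aided scalar linear computation is determined over every nonbinary field. If $(q,m)=(2,1)$, the same formula holds for every family that contains the polynomials of degree at most two. This exception is necessary: for every fixed total cache size $NM>0$, binary scalar linear requests have a strictly smaller asymptotic rate.
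\end{abstract}

\section{Introduction}

A function of data held at many places can be far more expensive to obtain than to write down. Without preparation, even the sum of $N$ independent files costs $N$ file transmissions over separate links. Cai, Zhang, Guo, and Yeung~\cite{CZGY} asked how much of this cost can be removed by source caches that are filled before the function is known. They considered scalar linear requests, and for binary files they found the optimal rate when $M\leq1/(2N-1)$ or $M\geq(N-1)/N$. The expanded version of their work~\cite{CGYZ} adds subset-placement codes, which attain the rate $N/(1+NM)$ whenever this number is an integer, and it determines the optimal rate within a factor of~$4$. Two questions remain. The first is what the optimal rate is when caching and encoding may be nonlinear. The second is whether the caching gain depends on the request being linear.

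In coded caching~\cite{MAN} and cache-aided function retrieval~\cite{WSJTC}, one server knows all the data and the caches belong to the receivers. Here each encoder sees only one file and a small cache, so it generally cannot evaluate the requested function. Network function computation~\cite{AFKZ,GYYL} has this feature, but its codes are designed for one function. On the converse side, linear codes can be suboptimal in networks~\cite{DFZ}, so a bound for linear codes does not settle the problem. For exact-repair storage codes with $k=d=n-1$, the linear converse~\cite{PK,Duursma} was only recently extended to all codes, by Tian~\cite{Tian}.

We allow the receiver to request any function $f:\Fq^N\to\Fq^m$ from a family $\cF$, and we write $R(\cF,M)$ for the optimal worst-case rate. Our main result answers both questions for many sources with small caches. Fix $q$ and $m$, and suppose that $\cF$ contains all linear maps. If $(q,m)=(2,1)$, suppose also that $\cF$ contains all polynomials of degree at most two. Then
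\begin{equation}
R(\cF,M)=(1+o(1))\,\frac{mN}{m+NM}
\qquad\text{as }N\to\infty\text{ and }M\to0 .
\label{eq:main}
\end{equation}
No relation between $N$ and $M$ is assumed, and neither the codes nor the file length are restricted.

The upper bound uses the Maddah-Ali--Niesen design~\cite{MAN} with its two phases exchanged. The possible requests act as users, the multicast sums are cached, and the side information is transmitted. The resulting rate does not depend on the number or the structure of the requests.

The main difficulty is the converse. When the total cache size $NM$ tends to infinity, it suffices to reduce the problem to node repair and use Tian's conditional copies. When $NM$ is bounded, that argument loses a constant factor. We remove the loss by optimizing over partial observations of the files and proving that the objective is asymptotically supermodular. This property stands in for the sums and intersections of subspaces that nonlinear codes lack.

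Finally, we show that binary scalar linear requests violate~\eqref{eq:main} for every fixed $NM>0$. For example, at $M=1/N$ we achieve the rate $(2/5+o(1))N$. The rates given in~\cite{CZGY,CGYZ} are $(1/2+o(1))N$ at this point, which by~\eqref{eq:main} is optimal for quadratic requests.

\section{Model of Cache-Aided Function Computation}

We use the model of~\cite{CZGY} with a general set of requests. Source $i\in[N]=\{1,\dots,N\}$ holds a file $F_i\in\Fq^L$. The files are independent and uniform, and they form the rows of the matrix $\bF\in\Fq^{N\times L}$. A \emph{request family} $\cF$ is a nonempty set of functions $f:\Fq^N\to\Fq^m$. We write $f(\bF)\in\Fq^{m\times L}$ for the result of applying $f$ to every column of $\bF$.

An \emph{$L$-dimensional code} with normalized cache size $M\geq0$ has three parts:
\begin{itemize}
\item for each source $i$, a cache $Z_i$, which is an arbitrary function of $\bF$ with at most $q^{ML}$ values;
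\item for each source $i$ and each $f\in\cF$, a message $X_{i,f}$, which is a function of $(F_i,Z_i)$ with values in a finite set $\mathcal X_{i,f}$;
\item for each $f\in\cF$, a decoder that maps $(X_{1,f},\dots,X_{N,f})$ to $f(\bF)$ for every value of $\bF$.
\end{itemize}
The \emph{communication rate} of the code is
\[
\max_{f\in\cF}\ \frac1L\sum_{i=1}^N\log_q|\mathcal X_{i,f}| .
\]
The \emph{optimal communication rate} $R(\cF,M)$ is the infimum of this quantity over all $L$ and all codes. The parameters $q,m,N$ are implicit in $\cF$.

Let $\Lin$ be the family of linear maps $x\mapsto Ax$ with $A\in\Fq^{m\times N}$, and let $\Quad$ be the family of polynomial maps of degree at most two. For $m=1$, the quantity $R(\Lin,M)$ is the rate $R(\Fq,N,M)$ of~\cite{CZGY}. We call $\cF$ \emph{rich} if
\[
\cF\supseteq\Lin\ \text{ when }(q,m)\neq(2,1),
\qquad
\cF\supseteq\Quad\ \text{ when }(q,m)=(2,1).
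\]
The family of all functions is rich for every $q$ and $m$.

All random variables take finitely many values. Entropies are taken to the base $q^L$, so a file has entropy one. A set used as a subscript denotes the corresponding tuple.

\section{Lower Bounds on the Optimal Communication Rate}

The first bound holds for all parameters. It is asymptotically tight when $1/N\ll M\ll1$.

\begin{theorem}\label{thm:finite}
For every $q,m,N$, every $M\geq0$, and every $\cF\supseteq\Lin$,
\[
R(\cF,M)\geq\frac{mN}{3m+NM}-m .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

The term $3m$ is significant when the total cache size is bounded. The second bound replaces it by the correct value $m$.

\begin{theorem}\label{thm:sharp}
Fix $q$ and $m$. Consider any sequence of models with rich request families such that $N\to\infty$ and $NM\to r<\infty$. Then
\[
\liminf\frac{R(\cF,M)}{N}\geq\frac{m}{m+r}.
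\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

The idea is as follows. Suppose that every source reveals part of its file. We weigh the uncertainty that remains per source against the effect of this uncertainty on the caches and the requested value. Supermodularity shows that an optimal choice remains optimal if half of the request coefficients are rescaled. This forces the requested value to have entropy at least $m$ times the remaining uncertainty per source. The messages must remove that entropy, and integrating over the relative weight of the two terms gives the bound.

The rescaling uses an element of $\mathbb F_{q^m}$ other than $0$ and $1$, which explains the exception $(q,m)=(2,1)$. In that case we simulate a two-bit linear request by two executions of one quadratic request.

\section{Code Construction and Upper Bound on the Optimal Communication Rate}

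\subsection{A Code for Arbitrary Requests}

We begin with two requests $f_1,f_2$ and two columns $x_1,x_2$ of $\bF$. One source caches $f_1(x_2)+f_2(x_1)$. If $f_1$ is requested, the receiver obtains this sum and the whole column $x_1$. It evaluates both functions at $x_1$ and recovers $f_1(x_2)$ by subtraction. The request $f_2$ is symmetric. No property of the two functions is used.

In general, let $f_1,\dots,f_K$ be a list in which every member of $\cF$ occurs at least once, and let $1\leq k\leq K$. Put $L=N\binom Kk$. Label the columns of $\bF$ as $x_{h,T}\in\Fq^N$, where $h\in[N]$ and $T$ is a $k$-subset of $[K]$. The subset structure below is that of~\cite{MAN}.

\smallskip
\noindent$\bullet$ \textbf{Placement:}
For every $(k+1)$-subset $S$ of $[K]$, source $h$ caches
\begin{equation}
Z_{h,S}=\sum_{j\in S}f_j\bigl(x_{h,S\setminus\{j\}}\bigr)\in\Fq^m .
\label{eq:cache}
\end{equation}

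\noindent$\bullet$ \textbf{Delivery:}
Suppose that $f_j$ is requested. Every source sends its own entry of each column $x_{h,T}$ with $j\in T$. Source $h$ also sends each $Z_{h,S}$ with $j\in S$.

\smallskip
\noindent$\bullet$ \textbf{Decoding:}
If $j\in T$, the receiver knows $x_{h,T}$ and evaluates $f_j$ on it. If $j\notin T$, then $f_j(x_{h,T})$ is a term of $Z_{h,T\cup\{j\}}$. Every other term of this sum is a function of a column whose label contains $j$, so the receiver can compute it and subtract it.

\begin{theorem}\label{thm:upper}
For every $q,m,N$, every $M\geq0$, and every request family $\cF$,
\[
R(\cF,M)\leq\frac{mN(1+M)}{m+NM}.
\]
\end{theorem}

\begin{proof}
Put $t=k/K$. Since requests may be repeated in the list, $t$ can be any rational number in $(0,1]$. The normalized cache size is
\[
\frac{m\binom K{k+1}}{N\binom Kk}=\frac{m(K-k)}{N(k+1)}\leq\frac{m(1-t)}{Nt},
\]
which is at most $M$ when $t\geq m/(m+NM)$. The transmitted columns contribute $Nt$ to the rate. The cached sums contribute $m\binom{K-1}k/\binom Kk=m(1-t)$. Letting $t$ decrease to $m/(m+NM)$ proves the bound.
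\end{proof}

Together with the lower bounds, this gives our main result.

\begin{theorem}\label{thm:main}
Fix $q$ and $m$. For any sequence of models with rich request families such that $N\to\infty$ and $M\to0$,
\[
R(\cF,M)=(1+o(1))\,\frac{mN}{m+NM}.
\]
If in addition $NM\to\infty$, the assumption $\cF\supseteq\Lin$ suffices also for $(q,m)=(2,1)$.
\end{theorem}

\begin{proof}
Consider the ratio of $R(\cF,M)$ to $mN/(m+NM)$. By Theorem~\ref{thm:upper} it is at most $1+M$. To bound its lower limit, we may pass to a subsequence on which $NM$ converges in $[0,\infty]$. If the limit is finite, Theorem~\ref{thm:sharp} applies. If it is infinite, Theorem~\ref{thm:finite} shows that the ratio is at least
\[
\frac{m+NM}{3m+NM}-\frac mN-M,
\]
which tends to one.
\end{proof}

\begin{corollary}\label{cor:linear}
For every fixed $q\geq3$, the optimal rate in the model of~\cite{CZGY} satisfies
\[
R(\Fq,N,M)=(1+o(1))\,\frac{N}{1+NM}
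\qquad\text{as }N\to\infty\text{ and }M\to0 .
\]
\end{corollary}

\subsection{A Better Code for Binary Scalar Linear Requests}

For $(q,m)=(2,1)$, a linear request of large weight can be simplified by subtracting a cached parity of all files, as in~\cite{CZGY}. We combine this with a code whose cost falls when the weight is smaller. In the right proportions the two effects balance.

\begin{theorem}\label{thm:binary}
Let $(q,m)=(2,1)$. For $0<\tau\leq1$ and $r=(1-\tau+\tau^3)/(\tau+\tau^3)$,
\begin{equation}
\limsup_{N\to\infty}\frac{R(\Lin,r/N)}{N}\leq\frac{\tau}{1+\tau^2}.
\label{eq:binary}
\end{equation}
Moreover, for every fixed $r>0$,
\begin{equation}
\limsup_{N\to\infty}\frac{R(\Lin,r/N)}{N}<\frac1{1+r}=\lim_{N\to\infty}\frac{R(\Quad,r/N)}{N}.
\label{eq:separation}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:binary}.
\end{proof}

\section{Numerical Results and Discussion}

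Table~\ref{tab:rates} lists limiting rates per source for scalar requests with $M=r/N$. The first row is the limit $\max_{n\geq1}(n-r)/n^2$, over integers $n$, of the converse in~\cite{CGYZ}.

\begin{table}[h]
\centering
\caption{Rate per source as $N\to\infty$, for $m=1$ and total cache size $r$}
\label{tab:rates}
\begin{tabular}{lcccc}
\toprule
 & $r=1/2$ & $r=1$ & $r=19/10$ & $r=49/17$\\
\midrule
Lower bound of \cite{CGYZ} & 0.500 & 0.250 & 0.131 & 0.087\\
Optimal value for every rich family & 0.667 & 0.500 & 0.345 & 0.258\\
Achievable for binary linear requests & 0.500 & 0.400 & 0.300 & 0.235\\
\bottomrule
\end{tabular}
\end{table}

For a finite example, take $N=10^4$, $M=0.01$, and $m=1$. Over every field, Theorems~\ref{thm:finite} and~\ref{thm:upper} place the optimal rate of every family $\cF\supseteq\Lin$ between $96$ and $100$. The converse of~\cite{CGYZ} gives about $25.5$, and uncoded placement needs rate $9900$ even for linear requests~\cite{CGYZ}.

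Three matters are not settled here. For constant $M>0$ and $N\to\infty$, our bounds locate the rate of a family $\cF\supseteq\Lin$ only between $m/M-m$ and $m/M+m$. For binary scalar linear requests with $1/2<r<\infty$, we do not prove that~\eqref{eq:binary} is optimal. Finally, the code in~\eqref{eq:cache} has a file length that can be exponential in $|\cF|$, and we have not tried to reduce it.

\section{Conclusion}

The gain from caching at the sources does not depend on the requests being linear. For fixed $q$ and $m$, many sources, and vanishing normalized cache size, every rich family has optimal rate $(1+o(1))\,mN/(m+NM)$, and nonlinear codes cannot improve on it. This covers the family of all functions, and it covers linear requests unless $(q,m)=(2,1)$. Binary scalar linear requests follow the same formula when the total cache size tends to infinity, and are strictly cheaper when it is a positive constant.

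\begin{thebibliography}{99}

\bibitem{CZGY}
X.~Cai, R.~Zhang, L.~Guo, and R.~W. Yeung, ``Cache-aided linear function computation,'' arXiv:2610.20323, short version, 2026.

\bibitem{CGYZ}
X.~Cai, L.~Guo, R.~W. Yeung, and R.~Zhang, ``Cache-aided linear computation for distributed sources,'' arXiv:2610.20323, expanded version, 2026.

\bibitem{MAN}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.

\bibitem{WSJTC}
K.~Wan, H.~Sun, M.~Ji, D.~Tuninetti, and G.~Caire, ``On the optimal load-memory tradeoff of cache-aided scalar linear function retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~6, pp.~4001--4018, 2021.

\bibitem{AFKZ}
R.~Appuswamy, M.~Franceschetti, N.~Karamchandani, and K.~Zeger, ``Network coding for computing: Cut-set bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, pp.~1015--1030, 2011.

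\bibitem{GYYL}
X.~Guang, R.~W. Yeung, S.~Yang, and C.~Li, ``Improved upper bound on the network function computing capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, pp.~3790--3811, 2019.

\bibitem{DFZ}
R.~Dougherty, C.~Freiling, and K.~Zeger, ``Insufficiency of linear coding in network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~8, pp.~2745--2759, 2005.

\bibitem{PK}
N.~Prakash and M.~N. Krishnan, ``The storage-repair-bandwidth trade-off of exact repair linear regenerating codes for the case $d=k=n-1$,'' in \emph{Proc. IEEE ISIT}, 2015, pp.~859--863.

\bibitem{Duursma}
I.~M. Duursma, ``Shortened regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~2, pp.~1000--1007, 2019.

\bibitem{Tian}
C.~Tian, ``Exact storage--repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes,'' arXiv:2611.40189, 2026.

\bibitem{ZY}
Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~4, pp.~1440--1452, 1998.

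\bibitem{HN}
G.~Harder and M.~S. Narasimhan, ``On the cohomology groups of moduli spaces of vector bundles on curves,'' \emph{Math. Ann.}, vol.~212, pp.~215--248, 1975.

\bibitem{Fujishige}
S.~Fujishige, \emph{Submodular Functions and Optimization}, 2nd ed. Elsevier, 2005.

\bibitem{Marton}
K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~3, pp.~445--446, 1986.

\bibitem{EM}
M.~Elyasi and S.~Mohajer, ``Determinant coding: A novel framework for exact-repair regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12, pp.~6683--6697, 2016.

\end{thebibliography}

\appendices

\section{Proof of the Finite Converse}\label{app:finite}

We reduce Theorem~\ref{thm:finite} to a repair problem in which the failed node may also send a message. The iteration that follows is Tian's~\cite{Tian}, which builds on~\cite{Duursma,ZY}, adapted to allow that extra message and side information.

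Fix a code of rate $R$, and put $Z=(Z_1,\dots,Z_N)$ and $w=NM+m$. We may assume $N>w+2m$, since otherwise the claimed bound is not positive. Form $n=\lfloor N/m\rfloor$ disjoint groups of $m$ sources. Let $G_l=E_l\bF$ be the files of group $l$, where $E_l$ is a row-selection matrix, and put $G=(G_1,\dots,G_n)$.

Fix $A_0\in\Fq^{m\times N}$. Let $X_{l,i}$ be the messages of group $l$ for the request $A_0+E_i$. Let $W$ consist of $Z$, $A_0\bF$, and the files that belong to no group. Then $X_{l,i}$ is a function of $(W,G_l)$, and $G_i$ is a function of $(W,X_{1,i},\dots,X_{n,i})$. Also
\begin{equation}
H(G\mid W)\geq nm-w\geq\sum_l H(G_l\mid W)-w .
\label{eq:A1}
\end{equation}

We construct tuples $J^s=(J^s_1,\dots,J^s_n)$ for $s\geq0$. Put $J^0_l=X_{l,l}$. Given the joint law of $(W,G,J^s)$, generate $J^{s+1}_l$ from $(W,G_l)$, using independent randomness for each $l$, so that
\begin{equation}
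(W,G_l,J^{s+1}_l)\ \text{ has the same law as }\ \bigl(W,G_l,(J^s,G_{>l})\bigr).
\label{eq:A2}
\end{equation}
By induction, $(W,J^s_l)$ determines $X_{l,l}$ for every $s$. Define
\[
e_s=H(G\mid W,J^s),\qquad c_s=\sum_{1\leq l<i\leq n}H(X_{l,i}\mid W,J^s_l).
\]

Because the $n$ channels are independent, $I(G;J^{s+1}\mid W)\leq\sum_lI(G_l;J^{s+1}_l\mid W)$. With~\eqref{eq:A1}, \eqref{eq:A2}, and the chain rule, this gives
\[
e_{s+1}\geq\sum_lH(G_l\mid W,J^{s+1}_l)-w=e_s-w .
\]
Moreover, $e_0\geq nm-w-\sum_lH(X_{l,l})$.

For each $i$, the tuple $(W,J^s,G_{>i},(X_{l,i})_{l<i})$ determines $G_i$. Therefore
\begin{align*}
\sum_{l<i}H(X_{l,i}\mid W,J^s_l)
&\geq H\bigl((X_{l,i})_{l<i}\mid W,J^s,G_{>i}\bigr)\\
&=H(G_i\mid W,J^s,G_{>i})+H\bigl((X_{l,i})_{l<i}\mid W,J^s,G_{\geq i}\bigr)\\
&\geq H(G_i\mid W,J^s,G_{>i})+\sum_{l<i}H(X_{l,i}\mid W,J^s,G_{>l}).
\end{align*}
Summing over $i$ and using~\eqref{eq:A2} yields $c_s\geq e_s+c_{s+1}$. Hence, for every integer $k\geq0$,
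\begin{equation}
\sum_{1\leq l<i\leq n}H(X_{l,i})+k\sum_lH(X_{l,l})\geq\sum_{s=1}^k(nm-sw).
\label{eq:A3}
\end{equation}

Now average over a uniform $A_0$. Since $A_0+E_i$ is uniform, the average $t_l$ of $H(X_{l,i})$ does not depend on $i$, and $\sum_lt_l\leq R$. We may label the groups so that $t_1\leq\dots\leq t_n$. Then $\sum_l(n-l)t_l\leq nR/2$.

Put $x=nm/w$ and $k=\lfloor x\rfloor$. The right side of~\eqref{eq:A3} is at least $wx(x-1)/2$, because $(x-k)(x-k-1)\leq0$. Thus $(n/2+x)R\geq wx(x-1)/2$. Substituting $n=wx/m$ gives
\[
R\geq\frac{m(nm-w)}{w+2m}=\frac{m(nm+2m)}{w+2m}-m\geq\frac{mN}{3m+NM}-m .
\]
This proves Theorem~\ref{thm:finite}.

\section{Proof of the Sharp Converse}\label{app:sharp}

We prove a statement that permits random side information and a vanishing decoding uncertainty. Both are needed for the binary quadratic case.

\begin{proposition}\label{prop}
Fix $(q,m)\neq(2,1)$ and real numbers $r,t\geq0$. Consider a sequence of systems with $N\to\infty$ and arbitrary file lengths. In each system, $Z$ is a random variable jointly distributed with the uniform matrix $\bF$. For each $A\in\Fq^{m\times N}$ there is a tuple $X_A=(X_{i,A})_{i\in[N]}$ in which $X_{i,A}$ is a function of $(Z,F_i)$. Suppose that
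\[
\limsup I(\bF;Z)\leq r,\qquad
\limsup\max_A\frac1N\sum_iH(X_{i,A})\leq t,\qquad
\max_AH(A\bF\mid Z,X_A)\to0 .
\]
Then $t\geq m/(m+r)$.
\end{proposition}

The optimization in the proof is modeled on Harder--Narasimhan filtrations~\cite{HN} and principal partitions of submodular functions~\cite{Fujishige}. The resampling steps are conditional copies in the sense of~\cite{ZY}. No result from these works is needed.

\subsection{Partial Observations}

Fix one system and one matrix $A$. Let $O=(O_i)_{i\in[N]}$ be a tuple of random variables jointly distributed with $(\bF,Z)$. We regard $\bF=(F_i)_i$ as such a tuple, and we write $O\vee O'=((O_i,O'_i))_i$. We say that $O'$ \emph{refines} $O$ if $O_i$ is a function of $(Z,O'_i)$ for every $i$. We call $O$ an \emph{observation on $B$}, where $\emptyset\neq B\subseteq[N]$, if $F_i$ is a function of $(Z,O_i)$ for every $i\notin B$. Define
\begin{align*}
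\mu_B(O)&=\frac1{|B|}\sum_{i\in B}H(F_i\mid Z,O_i),\\
\rho_A(O)&=H(A\bF,O\mid Z)-\sum_{i=1}^NH(O_i\mid Z)+\sum_{i=1}^NH(F_i\mid Z)-H(\bF\mid Z),\\
\nu(O)&=\sum_{i=1}^NH(O_i\mid Z,F_i)-H(O\mid Z,\bF)\ \geq0 .
\end{align*}
We call $\mu$ the \emph{mass} and $\rho$ the \emph{rank}. In a linear system, an observation leaves a subspace of each file unknown. The mass is then roughly the average dimension of these subspaces, and the rank is roughly the dimension of their joint image under $(Z,A\bF)$. The quantity $\nu$ vanishes when the $O_i$ are produced from $(Z,F_i)$ by independent channels.

\begin{lemma}\label{lem:basic}
Suppose that $O'$ refines $O$.
\begin{enumerate}
\item[(a)] We have $\nu(O')\geq\nu(O)$ and
\begin{equation}
\rho_A(O)-\rho_A(O')=\sum_iH(O'_i\mid Z,O_i)-H(O'\mid Z,A\bF,O)\geq0 .
\label{eq:diff}
\end{equation}
\item[(b)] We have $-\nu(O)\leq\rho_A(O)\leq I(\bF;Z)+m$.
\item[(c)] Let $g(T)$ be the rank of the tuple that equals $O$ on $T$ and $O'$ outside $T$. Then $g$ is nondecreasing and submodular. Its average over the $j$-subsets of any fixed set is a nondecreasing concave function of $j$.
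\end{enumerate}
\end{lemma}

\begin{proof}
The identity in~\eqref{eq:diff} is the chain rule, and the inequality is subadditivity. Directly from the definitions, $\nu(O)=-\rho_A(O\vee\bF)$. This gives the monotonicity of $\nu$ and the lower bound in (b). Every tuple refines the constant tuple, whose rank is at most $m+N-H(\bF\mid Z)=m+I(\bF;Z)$.

In (c), the function $g(T)$ differs from $H(A\bF,O,O'_{[N]\setminus T}\mid Z)$ by a modular function of $T$, so it is submodular. It is nondecreasing by (a). Averaging the inequality $g(T\cup\{i,i'\})-g(T\cup\{i'\})\leq g(T\cup\{i\})-g(T)$ over $j$-subsets $T$ and distinct $i,i'\notin T$ proves concavity.
\end{proof}

\subsection{Combining Two Observations}

Revealing two observations together corresponds to intersecting their unknown subspaces. The next lemma supplies a substitute for the sum of those subspaces. We resample a small set of sources twice, once for each observation. Two larger, disjoint sets of sources absorb the effect of these changes on $(Z,A\bF)$.

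\begin{lemma}\label{lem:join}
Let $U,V$ be observations on $B$ that are conditionally independent given $(\bF,Z)$. Put
\[
n=|B|,\qquad \varepsilon=\nu(U)+\nu(V),\qquad \Lambda=I(\bF;Z)+m+\varepsilon .
\]
Then $\nu(U\vee V)\leq\varepsilon$. For any positive integers $p,c$ with $2p+c\leq n$, there is a random choice of a uniform $c$-subset $C\subseteq B$ and an observation $O$ on $C$ such that
\begin{align}
\E\,\rho_A(O)&\leq\rho_A(U)+\rho_A(V)-\rho_A(U\vee V)+2p\Lambda/n,\label{eq:jr}\\
\E\,\nu(O)&\leq\varepsilon+2c\Lambda/p,\label{eq:jn}\\
\E\,\mu_C(O)&\geq\mu_B(U)+\mu_B(V)-\mu_B(U\vee V)-\varepsilon/n-2\Lambda/p.\label{eq:jm}
\end{align}
Entropies are computed for each fixed choice and then averaged.
\end{lemma}

\begin{proof}
Put $J=U\vee V$ and $S=J\vee\bF$. Conditional independence gives
\begin{equation}
0\leq\nu(S)=\nu(J)=\varepsilon-\sum_iI(U_i;V_i\mid Z,F_i).
\label{eq:eps}
\end{equation}
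In particular, $\nu(J)\leq\varepsilon$. By Lemma~\ref{lem:basic}, the ranks of all tuples refined by $S$ lie in one interval of length $\Lambda$.

Choose disjoint subsets $P,Q,C$ of $B$, of sizes $p,p,c$, uniformly at random. Angle brackets denote a tuple that has the listed entries and equals $S$ elsewhere. For instance, $\langle U_P,V_Q\rangle$ equals $U$ on $P$, $V$ on $Q$, and $S$ outside $P\cup Q$.

\smallskip
\noindent\emph{Construction.}
Let $\omega^0=(Z,S)$, and consider the following two functions of this variable:
\[
W_1=\bigl(Z,A\bF,\langle U_{P\cup C}\rangle\bigr),\qquad
W_2=\bigl(Z,A\bF,\langle V_{Q\cup C}\rangle\bigr).
\]
Draw $\omega^1$ afresh from the law of $\omega^0$ conditioned on $W_1$ taking the value $W_1(\omega^0)$. Then draw $\omega^2$ afresh from the law of $\omega^0$ conditioned on $W_2$ taking the value $W_2(\omega^1)$. The three variables have the same law and the same value of $Z$, and they form a Markov chain. The first two are conditionally independent given their common value of $W_1$, and the last two given their common value of $W_2$. Write $\omega^j=(Z,S^j)$, so that $S^0=S$. Define
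\[
O_i=S^2_i\quad(i\in C),\qquad O_i=S_i\quad(i\notin C).
\]
This is an observation on $C$ of the original file matrix.

\smallskip
\noindent\emph{Rank.}
The tuple $O$ refines $\langle S^2_C,U_P,V_Q\rangle$. Neither resampling step changes $Z$, $A\bF$, $U_P$, $V_Q$, or any $S_i$ with $i\notin P\cup Q\cup C$. Hence $(Z,A\bF,\langle S^2_C,U_P,V_Q\rangle)$ is the value at $\omega^2$ of the function $(Z,A\bF,\langle U_P,V_Q\rangle)$. These two tuples therefore have equal ranks. With $D=B\setminus(P\cup Q)$, Lemma~\ref{lem:basic} gives
\begin{align*}
\rho_A(O)&\leq\rho_A\langle U_P,V_Q\rangle\leq\rho_A\langle U_P,V_Q,J_D\rangle\\
&\leq\rho_A\langle U_P,J_D\rangle+\rho_A\langle V_Q,J_D\rangle-\rho_A\langle J_D\rangle\\
&\leq\rho_A(U)+\rho_A(V)-\rho_A\langle J_D\rangle .
\end{align*}
Outside $B$, the variables $J_i$ and $S_i$ determine each other given $Z$, so $\rho_A\langle J_B\rangle=\rho_A(J)$. Since $D$ is a uniform $(n-2p)$-subset of $B$, concavity gives $\E\rho_A\langle J_D\rangle\geq\rho_A(J)-2p\Lambda/n$. This proves~\eqref{eq:jr}.

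\smallskip
\noindent\emph{Entropy of the two steps.}
Define
\begin{align*}
\Gamma&=\sum_{i\in C}\bigl[H(S_i\mid Z,U_i)+H(S_i\mid Z,V_i)\bigr],\\
\eta&=\rho_A\langle U_{P\cup C}\rangle-\rho_A\langle U_P\rangle
+\rho_A\langle V_{Q\cup C}\rangle-\rho_A\langle V_Q\rangle .
\end{align*}
Concavity gives $\E\eta\leq2c\Lambda/p$. By~\eqref{eq:diff}, $H(S_C\mid W_1)+H(S_C\mid W_2)=\Gamma-\eta$. The construction gives
\[
H(S^1_C\mid\omega^0)=H(S_C\mid W_1),\qquad H(S^2_C\mid\omega^0,\omega^1)=H(S_C\mid W_2),
\]
and the corresponding identities hold for the reversed chain. Thus
\begin{equation}
H(S^1_C,S^2_C\mid\omega^0)\geq\Gamma-\eta,\qquad
H(S^0_C,S^1_C\mid\omega^2)\geq\Gamma-\eta .
\label{eq:two}
\end{equation}
We will also use the fact that, for $i\in C$, the $U$-component of $S^1_i$ equals that of $S^0_i$, and its $V$-component equals that of $S^2_i$.

\smallskip
\noindent\emph{The bound on $\nu$.}
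This fact implies $\sum_{i\in C}H(S^1_i,S^2_i\mid Z,S^0_i)\leq\Gamma$. Also,
\[
\sum_{i\in C}H(S^1_i\mid Z,S^0_i,S^2_i)\geq H(S^1_C\mid\omega^0,S^2_C).
\]
Subtracting and using the first inequality in~\eqref{eq:two}, we get
\[
\sum_{i\in C}H(S^2_i\mid Z,S^0_i)-H(S^2_C\mid\omega^0)\leq\eta .
\]
The left side equals $\nu(O\vee S)-\nu(S)$. Hence $\nu(O)\leq\varepsilon+\eta$, which proves~\eqref{eq:jn}.

\smallskip
\noindent\emph{Mass.}
The same fact implies $H(S^1_C\mid S^0_C,\omega^2)\leq\sum_{i\in C}H(S_i\mid Z,J_i)$. By the second inequality in~\eqref{eq:two},
\begin{align*}
c\,\mu_C(O)&\geq H(S^0_C\mid\omega^2)-\sum_{i\in C}H(S_i\mid Z,F_i)\\
&\geq\Gamma-\eta-\sum_{i\in C}\bigl[H(S_i\mid Z,J_i)+H(S_i\mid Z,F_i)\bigr]\\
&=\sum_{i\in C}\bigl[H(F_i\mid Z,U_i)+H(F_i\mid Z,V_i)-H(F_i\mid Z,J_i)-I(U_i;V_i\mid Z,F_i)\bigr]-\eta .
\end{align*}
Averaging over $P,Q,C$ and using~\eqref{eq:eps} proves~\eqref{eq:jm}.
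\end{proof}

\subsection{Passing to the Limit}

Fix a free ultrafilter on the positive integers, which index the systems in Proposition~\ref{prop}. Until the proposition is proved, $\lim$ denotes the limit along this ultrafilter. Its only purpose is to make all bounded sequences converge simultaneously.

A \emph{probe} specifies, for each system, an integer $n\leq N$ and a finitely supported distribution on triples $(A,B,O)$, subject to the following conditions:
\begin{itemize}
\item the columns of $A$ are independent and uniform on $\Fq^m\setminus\{0\}$;
\item $B$ is a uniform $n$-subset of $[N]$, independent of $A$;
\item $O$ is an observation on $B$, specified by its conditional law given $(\bF,Z)$;
\item $\lim n=\infty$ and $\lim\E\,\nu(O)=0$.
\end{itemize}
The triple is chosen independently of $(\bF,Z)$, and entropies are computed for each fixed triple. The mass and rank of the probe are
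\[
\mu=\lim\E\,\mu_B(O)\in[0,1],\qquad\rho=\lim\E\,\rho_A(O)\in[0,r+m].
\]
A \emph{message probe} is a probe in which $O$ always refines $X_A$.

To \emph{restrict} an observation to $B'\subseteq B$, replace $O_i$ by $(O_i,F_i)$ for $i\notin B'$. This preserves $\nu$ and does not increase $\rho_A$. Restricting a probe to a uniformly chosen subset of $B$, whose size tends to infinity, gives a probe of the same mass.

Two probes are \emph{matched} if they are coupled so as to use the same $(A,B)$. Any two probes can be matched after both are restricted to the smaller of their sizes. For matched probes $U$ and $V$, we generate the observations conditionally independently given $(\bF,Z)$. Then $U\vee V$ is a probe by Lemma~\ref{lem:join}.

For $\theta\geq0$, let $v_\theta=\mu-\theta\rho$ be the \emph{value} of a probe, and define
\[
\Phi(\theta)=\sup_{\text{probes}}v_\theta,\qquad
\Psi(\theta)=\sup_{\text{message probes}}v_\theta .
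\]
Both suprema are attained. To see this, take probes whose pairs $(\mu_j,\rho_j)$ converge. Let $\mathcal E_j$ be the set of indices at which probe $j$ has $n\geq j$, has $\E\nu\leq1/j$, and has expected mass and rank within $1/j$ of their limits. Each $\mathcal E_j$ belongs to the ultrafilter. At index $k$, use probe $j$ for the largest $j\leq k$ with $k\in\mathcal E_j$, or probe $1$ if there is no such $j$. The selected $j$ tends to infinity along the ultrafilter. The result is therefore a probe with the limiting mass and rank, and it is a message probe if all the given probes are.

The functions $\Phi$ and $\Psi$ are convex, nonincreasing, and Lipschitz. If $\Phi$ is differentiable at $\theta>0$, the line given by any maximizer is tangent to $\Phi$ there. So \emph{every} maximizer has
\begin{equation}
\rho=-\Phi'(\theta),\qquad\mu=\Phi(\theta)-\theta\Phi'(\theta).
\label{eq:tangent}
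\end{equation}
The same holds for $\Psi$. Taking $B=[N]$ and letting $O$ be $\bF$, a constant, or $X_A$, we obtain
\begin{equation}
\max\{0,1-(r+m)\theta\}\leq\Phi(\theta)\leq1,\qquad\Psi(0)\geq1-t .
\label{eq:boundary}
\end{equation}
Here we used $\sum_iH(F_i\mid Z)\geq N-I(\bF;Z)$. Clearly $\Psi\leq\Phi$.

\begin{lemma}\label{lem:super}
For matched probes $U,V$ and every $\theta\geq0$,
\[
v_\theta(U\vee V)\geq v_\theta(U)+v_\theta(V)-\Phi(\theta).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:join} with $p=\lfloor n^{2/3}\rfloor$ and $c=\lfloor n^{1/3}\rfloor$. This is possible when $n\geq27$, and the other indices do not affect any limit. All error terms have expectations tending to zero. Thus $(A,C,O)$ is a probe, and its value is at least $v_\theta(U)+v_\theta(V)-v_\theta(U\vee V)$. Its value is also at most $\Phi(\theta)$.
\end{proof}

\subsection{Optimal Probes Leave the Requested Value Uncertain}

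\begin{lemma}\label{lem:split}
Let $\Phi$ be differentiable at $\theta>0$. Every probe $(A,B,U)$ that attains $\Phi(\theta)$ satisfies
\[
\lim\E\,H(A\bF\mid Z,U)\geq m\bigl(\Phi(\theta)-\theta\Phi'(\theta)\bigr).
\]
\end{lemma}

\begin{proof}
Call a probe optimal if it attains $\Phi(\theta)$. By~\eqref{eq:tangent}, all optimal probes have the same mass $\mu^*$ and the same rank $\rho^*$. Conversely, a probe of mass $\mu^*$ and rank at most $\rho^*$ is optimal.

Identify $\Fq^m$ with $\mathbb F_{q^m}$, and let $\gamma$ be a primitive element. Since $(q,m)\neq(2,1)$, multiplication by $\gamma$ and multiplication by $\gamma-1$ are both invertible. Split $B$ uniformly at random into $B_1$ and $B_2$ with $|B_1|=\lfloor n/2\rfloor$. Obtain $A'$ from $A$ by multiplying the columns in $B_2$ by $\gamma$. Then $(A',B,B_1)$ has the same law as $(A,B,B_1)$.

Use the rule of the given probe at $(A',B)$, with fresh randomness, to choose a second observation $V$. Thus $(A',B,V)$ is optimal. Generate $U$ and $V$ conditionally independently given $(\bF,Z)$, and put $O=U\vee V$.

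\smallskip
\noindent\emph{Step 1: $O$ has mass $\mu^*$ on both halves.}
Fix $j\in\{1,2\}$, and let $U^j,V^j$ be the restrictions to $B_j$. Given the files outside $B_j$, the matrices $A\bF$ and $A'\bF$ determine each other. Hence $\rho_A(V^j)=\rho_{A'}(V^j)$. It follows that $(A,B_j,U^j)$ and $(A,B_j,V^j)$ both have mass $\mu^*$ and rank at most $\rho^*$. They are matched optimal probes, so $U^j\vee V^j$ is optimal by Lemma~\ref{lem:super}. Therefore
\begin{equation}
\lim\E\,\mu_{B_j}(O)=\mu^*,\qquad j=1,2 .
\label{eq:halves}
\end{equation}

\noindent\emph{Step 2: revealing $B_2$ does not change the limiting rank.}
Let $O^1$ be the restriction of $O$ to $B_1$. By~\eqref{eq:halves}, the probes $(A',B,O)$ and $(A',B_1,O^1)$ have mass $\mu^*$. Both refine $V$, so both are optimal and have rank $\rho^*$. By~\eqref{eq:diff}, the nonnegative quantity
\[
\zeta=\rho_{A'}(O)-\rho_{A'}(O^1)=\sum_{i\in B_2}H(F_i\mid Z,O_i)-H(F_{B_2}\mid Z,A'\bF,O)
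\]
satisfies $\lim\E\zeta=0$.

\smallskip
\noindent\emph{Step 3: the entropy of $A\bF$.}
Let $T\subseteq B_2$ index $m$ linearly independent columns of $A$. Since
\[
A'\bF-A\bF=(\gamma-1)A_{B_2}F_{B_2},
\]
the tuple $(A\bF,A'\bF,F_{B_2\setminus T})$ determines $F_T$. Consequently,
\begin{align}
H(A\bF\mid Z,U)&\geq H(F_T\mid Z,A'\bF,O,F_{B_2\setminus T})\nonumber\\
&\geq H(F_{B_2}\mid Z,A'\bF,O)-\sum_{i\in B_2\setminus T}H(F_i\mid Z,O_i)\nonumber\\
&=\sum_{i\in T}H(F_i\mid Z,O_i)-\zeta .
\label{eq:T}
\end{align}

The $q^m-1$ bases $(\gamma^a,\dots,\gamma^{a+m-1})$, $0\leq a\leq q^m-2$, together contain each nonzero vector exactly $m$ times. By the law of large numbers, the nonzero vectors occur with asymptotically equal frequencies among the columns in $B_2$. So disjoint sets $T$ as above cover all but a fraction $\delta$ of $B_2$, where $\lim\E\delta=0$. Averaging~\eqref{eq:T} over these sets, and using $H(F_i)=1$, gives
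\[
H(A\bF\mid Z,U)\geq m\bigl(\mu_{B_2}(O)-\delta\bigr)-\zeta .
\]
This is also true when there is no such set, since then $\delta=1$. Taking expectations and limits proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

Let $\theta>0$ be a point at which $\Phi$ and $\Psi$ are both differentiable. Choose a probe $U$ attaining $\Phi(\theta)$ and a message probe $V$ attaining $\Psi(\theta)$. Restriction preserves these properties, so we may assume that $U$ and $V$ are matched. Then $U\vee V$ is a message probe. It attains $\Psi(\theta)$ by Lemma~\ref{lem:super}, and so its rank is $-\Psi'(\theta)$.

The tuple $U\vee V$ refines $U\vee X_A$. By~\eqref{eq:diff},
\begin{align*}
\rho_A(U)-\rho_A(U\vee V)&\geq\sum_iH(X_{i,A}\mid Z,U_i)-H(X_A\mid Z,A\bF,U)\\
&\geq I(X_A;A\bF\mid Z,U)\\
&\geq H(A\bF\mid Z,U)-H(A\bF\mid Z,X_A).
\end{align*}
Taking expectations and limits and applying Lemma~\ref{lem:split}, we obtain
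\[
\Psi'(\theta)-\Phi'(\theta)\geq m\bigl(\Phi(\theta)-\theta\Phi'(\theta)\bigr).
\]
This holds for almost every $\theta>0$. Both functions are Lipschitz, so we may integrate over $[0,\Theta]$. By~\eqref{eq:boundary} and $\Psi\leq\Phi$,
\[
t\geq\Phi(0)-\Psi(0)\geq m\Bigl(2\int_0^\Theta\Phi(\theta)\,d\theta-\Theta\,\Phi(\Theta)\Bigr).
\]
Since $\Phi$ is nonincreasing, the right side is at least $m\int_0^\Theta\Phi$. Thus the nonnegative function $\Phi$ is integrable on $[0,\infty)$, and $\Theta\Phi(\Theta)\leq2\int_{\Theta/2}^\Theta\Phi$ tends to zero as $\Theta\to\infty$. Using~\eqref{eq:boundary} once more,
\[
t\geq2m\int_0^\infty\Phi(\theta)\,d\theta\geq2m\int_0^{1/(r+m)}\bigl(1-(r+m)\theta\bigr)\,d\theta=\frac m{m+r}.
\]
This proves Proposition~\ref{prop}.

\subsection{Proof of Theorem~\ref{thm:sharp}}

Pass to a subsequence on which $R(\cF,M)/N$ converges to its lower limit $t$. Choose codes of rate at most $R(\cF,M)+1$, and put $Z=(Z_1,\dots,Z_N)$, so that $H(Z)\leq NM$. If $(q,m)\neq(2,1)$, the messages for the linear requests satisfy the hypotheses of Proposition~\ref{prop}, and the theorem follows.

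Now let $(q,m)=(2,1)$ and $\cF\supseteq\Quad$. We use the following form of Marton's transportation inequality~\cite{Marton}. A distribution on $\{0,1\}^L$ with entropy $(1-\epsilon)L$ bits can be coupled with the uniform distribution so that the expected fraction of differing coordinates is at most $\sqrt\epsilon$.

Put $p=\lceil\sqrt N\rceil$ and $D=[N-p]$. The last $p$ files have joint entropy at least $p-NM$ given $(Z,F_D)$. One of them, say $u=F_b$, therefore satisfies
\[
H(u\mid Z,F_D)\geq1-NM/p .
\]
Let $w$ consist of the other $p-1$ files outside $D$.

\smallskip
\noindent\emph{A second file matrix with the same caches.}
For each value of $(Z,F_D)$, use Marton's inequality to couple $u$ with a uniform vector $\xi$. The bitwise complement of $\xi$ is also uniform. Couple it in the same way with a vector $u'$ that has the same conditional law as $u$. We generate $u'$ from $(Z,F_D,u)$ according to the resulting joint law. By Jensen's inequality, the expected fraction $\delta$ of coordinates with $u_\ell=u'_\ell$ satisfies
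\[
\delta\leq2\sqrt{NM/p}\longrightarrow0 .
\]
Next, draw $w'$ afresh from the conditional law of $w$ given $(Z,F_D,u)$, evaluated at $(Z,F_D,u')$. Then $(Z,F_D,u',w')$ has the same law as $(Z,F_D,u,w)$. In particular, the file matrix $\bF'=(F_D,u',w')$ produces the same caches as $\bF$.

Put $Z^*=(Z,u,w,u',w')$, and let $h_2$ be the binary entropy function. We have
\begin{align*}
I(F_D;Z,u,w)&=I(F_D;Z\mid u,w)\leq NM,\\
I(F_D;u'\mid Z,u,w)&\leq H(u+u')\leq h_2(\delta),\\
I(F_D;w'\mid Z,u,w,u')&\leq H(w)-H(w\mid Z,F_D,u)=I(w;Z\mid F_D,u)\leq NM .
\end{align*}
Hence $\limsup I(F_D;Z^*)\leq2r$.

\smallskip
\noindent\emph{Simulating a two-bit request.}
Given $A\in\Ftwo^{2\times|D|}$ with rows $a_0$ and $a_1$, consider the request
\[
f_A(x)=(1+x_b)\,a_0x_D+x_b\,a_1x_D ,
\]
which belongs to $\Quad$. For $i\in D$, let $X_{i,A}$ be the message of source $i$ for this request. It is the same for $\bF$ and $\bF'$, because neither the file nor the cache of source $i$ changes. The messages of the other sources, for both file matrices, are functions of $Z^*$.

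Thus $(Z^*,X_A)$ determines both $f_A(\bF)$ and $f_A(\bF')$. At every coordinate with $u_\ell\neq u'_\ell$, these two bits give the corresponding column of $AF_D$. It follows that $H(AF_D\mid Z^*,X_A)\leq2\delta$ for every $A$.

Since $|D|/N\to1$, the sources in $D$ with side information $Z^*$ satisfy the hypotheses of Proposition~\ref{prop}, with $(q,m)=(2,2)$ and with $2r$ in place of $r$. Therefore $t\geq2/(2+2r)=1/(1+r)$. This completes the proof of Theorem~\ref{thm:sharp}.

\section{The Code for Binary Scalar Linear Requests}\label{app:binary}

We prove Theorem~\ref{thm:binary} by combining two codes. In each description, one source holds the entire cache. Using $N$ blocks, with a different holder for each block, divides the cache equally among the sources. The zero request needs no transmission, so let the request be $\alpha\in\Ftwo^N\setminus\{0\}$, and let $z$ be its fraction of zero entries.

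\smallskip
\noindent$\bullet$ \textbf{Parity code:}
As in~\cite{CZGY}, the holder supplies $\sum_iF_i$, and every source with $\alpha_i=0$ sends its file. The total cache size is $1$, and the rate is at most $zN+1$.

\smallskip
\noindent$\bullet$ \textbf{Subset code:}
This code uses the parity structure of determinant codes~\cite{EM}. Its worst-case performance agrees to first order with that of subset placement~\cite{CGYZ}. What we need is its saving at the sources with $\alpha_i=0$.

Put $k=\lceil\tau N\rceil$, and index the file coordinates by the $k$-subsets of $[N]$. For a vector $y$ indexed by subsets, define
\[
(e_iy)_T=\begin{cases}y_{T\setminus\{i\}},&i\in T,\\0,&i\notin T,\end{cases}
\qquad
(\partial y)_T=\sum_{j\notin T}\alpha_j\,y_{T\cup\{j\}} .
\]
Over $\Ftwo$ we have $\partial^2=0$, because each term occurs twice. We also have $\partial e_i+e_i\partial=\alpha_i\,\mathrm{id}$, as is seen by treating $i\in T$ and $i\notin T$ separately. The holder caches $Y=\sum_ie_iF_i$, whose normalized size is $(N-k)/(k+1)\leq(1-\tau)/\tau$. The receiver decodes from the identity
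\[
\alpha\bF=\partial Y+\sum_ie_i\partial F_i .
\]
The holder sends $\partial Y$, at rate one, and source $i$ describes $y=e_i\partial F_i$.

This vector is supported on the sets that contain $i$, so a rate of $k/N$ suffices. If $\alpha_i=0$, then also $\partial y=e_i\partial^2F_i=0$. Choose $j$ with $\alpha_j=1$. For $T\ni j$, the equation $(\partial y)_{T\setminus\{j\}}=0$ expresses $y_T$ through coordinates whose sets avoid $j$. Hence source $i$ needs to send only the $\binom{N-2}{k-1}$ coordinates whose sets contain $i$ and avoid $j$. Its rate is then $\tau(1-\tau)+o(1)$. Uniformly in $\alpha$, the total rate is $N(\tau-z\tau^2+o(1))$.

\smallskip
Use the parity code on a fraction $\lambda=\tau^2/(1+\tau^2)$ of the coordinates and the subset code on the rest. Irrational fractions can be approached from below by rational ones, with the leftover coordinates sent uncoded. The total cache size is at most
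\[
\lambda+(1-\lambda)\frac{1-\tau}{\tau}=\frac{1-\tau+\tau^3}{\tau+\tau^3}=r .
\]
The rate per source is at most
\[
\lambda z+(1-\lambda)(\tau-z\tau^2)+o(1)=\frac{\tau}{1+\tau^2}+o(1),
\]
whatever the value of $z$. This proves~\eqref{eq:binary}.

As $\tau$ ranges over $(0,1]$, the number $r$ takes every value in $[1/2,\infty)$, and
\[
(1+r)\,\frac{\tau}{1+\tau^2}=\frac{1+2\tau^3}{(1+\tau^2)^2}<1 .
\]
For $0<r<1/2$, sharing memory between the code with $\tau=1$ and uncoded transmission gives the rate $1-r+o(1)$ per source, and $1-r<1/(1+r)$. This proves the inequality in~\eqref{eq:separation}. The equality there is Theorem~\ref{thm:main}.

\end{document}
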